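# Sharp Radii for Duple Perturbation Robustness in Low-rank MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Duple perturbation robustness protects a policy against small changes to both the features and the factors of a low-rank Markov decision process (MDP). The accuracy of a simulator, however, is measured on rewards and transition probabilities. We ask whether every low-rank MDP that is $\varepsilon$-close to the nominal one in total variation is a small duple perturbation of it. This can fail for a given representation, but we show that it always holds for a *balanced* representation computed from the nominal model alone. The relative radius needed is $O(\sqrt\varepsilon)$, independently of the rank, the conditioning and the number of states, and this is optimal. We also determine the unavoidable pessimism of one robust Bellman update. For rank $d$ and horizon $H$, it is $\Theta(H\sqrt{d\varepsilon})$ with Euclidean balls and $\Theta(H\sqrt d\,\varepsilon)$ with ellipsoids. The proof rests on a quantitative common-complement theorem for two subspaces of a normed space.

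## 1 Introduction

Robust MDPs evaluate a policy against the worst model in an ambiguity set [2, 3]. Their use in sim-to-real transfer presumes that this set contains the real environment. For tabular MDPs this is easy to arrange, because the set is a ball in the same distance that measures the error of the simulator.

In low-rank MDPs the transition kernel is an inner product of $d$-dimensional features and factors [4, 5]. Hu, Ma, Dai and Li [1] proposed to perturb both. Their $(\xi,\eta)$-rectangular ambiguity set is a product of two Euclidean balls in $\mathbb R^d$, so a robust update involves only $2d$ variables. The radii $R_\xi$ and $R_\eta$ are inputs to their method and govern all of its error bounds.

These radii refer to coordinates that cannot be observed. An MDP determines its representation only up to a change of basis, and two nearby kernels can have very different row and column spaces. Standard perturbation bounds address this through a spectral gap, which a learned or truncated representation need not have. This leads to the following question:

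> *If the real environment is a low-rank MDP close to the nominal one, is it a small duple perturbation of the nominal one, and how small?*

We answer the question up to absolute constants.

- We construct a balanced representation, with features of norm at most $1$ and factors of norm $O(\sqrt d)$. Around it, the radii $R_\eta=O(\sqrt\varepsilon)$ and $R_\xi=O(H\sqrt{d\varepsilon})$ cover every model of rank at most $d$ within distance $\varepsilon$. No gap or incoherence is assumed.
- We show that in the worst case every representation needs $R_\xi R_\eta=\Omega(H\sqrt d\,\varepsilon)$. In particular, perturbing only the factors or only the features fails at every radius.
- We find the least pessimism of a covering set. Euclidean balls pay $\Theta(H\sqrt{d\varepsilon})$ per update, and replacing one ball by an ellipsoid reduces this to $\Theta(H\sqrt d\,\varepsilon)$.

### 1.1 Related Work

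**Robust MDPs with linear structure.** The ambiguity sets of [6, 7] fix the features and perturb the factors, while those of [1] perturb both. All three describe the uncertainty in a given representation. We know of no earlier result that converts a bound on the kernel into duple radii of the same dimension with uniform constants.

**Stability of low-rank factorizations.** The closest work is by Nouiehed and Razaviyayn [8], who characterize the points at which matrix multiplication is locally open onto the matrices of bounded rank. Their estimates are local and depend on the point. Procrustes bounds for balanced factors [9], row-wise bounds [10, 11] and recent identifiability bounds for dual encoders [12] depend on a spectral gap. Gap-free square-root estimates are classical for unitarily invariant norms [13], but the worst-row total variation distance is not such a norm. For softmax models, close distributions need not have similar representations [14].

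**Geometry of normed spaces.** We use Lewis bases [15] and Kiefer–Wolfowitz designs [16]. The latter also underlie the $\varepsilon\sqrt d$ misspecification bounds of [17]. Our ellipsoid resembles the damped preconditioner of [18]. The Kadec–Snobar theorem [19] gives a projection of norm at most $\sqrt d$ onto one $d$-dimensional subspace, whereas we need projections onto two subspaces with a common kernel. The direct rotation [20] supplies these in Euclidean space, and [21] treats their existence in Banach spaces. The use of topology to compare two subspaces goes back to Krein, Krasnoselskii and Milman [22].

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Given a norm $\|\cdot\|_E$, put $\|B\|_{2\to E}=\max_{\|u\|\le1}\|Bu\|_E$. This quantity depends only on $BB^\top$, and $\|B\|_{2\to1}=\max_{\|f\|_\infty\le1}\|B^\top f\|$. An *ellipsoid* is a linear image of the Euclidean unit ball. Negative powers of a positive semidefinite matrix are taken on its range.

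**Markov Decision Processes (MDPs).** The state and action spaces $\mathcal S,\mathcal A$ are finite, $\mathcal X=\mathcal S\times\mathcal A$, and the horizon is $H$. The ambiguity sets are products over time steps, so we fix a step and omit its index. A *stage model* consists of rewards $r:\mathcal X\to[0,1]$ and a kernel $\mathbb P:\mathcal X\to\Delta(\mathcal S)$. We encode it as
$$p(x)=\tfrac12\big(r(x),\,\mathbb P(\cdot\mid x)\big)\in\mathbb R^n,\qquad n=|\mathcal S|+1,$$
so that $\|p(x)\|_1\le1$. The distance between two stage models is $\max_x\|p(x)-p'(x)\|_1$. When the rewards agree, this is the largest total variation distance between corresponding transitions.

**Low-rank MDPs.** The *rank* of $p$ is the dimension of the span of the vectors $p(x)$. A *representation* is a factorization $p(x)=M\phi(x)$ with $\phi(x)\in\mathbb R^d$. The rows of $2M$ are the reward factor $\nu$ and the transition factors $\mu(s')$. For $V:\mathcal S\to[0,H]$, the factor of $r+\mathbb PV$ is
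$$\omega_V=\nu+\sum_{s'}V(s')\mu(s')=2H\,M^\top f_V,\qquad f_V=(1,V)/H,\quad\|f_V\|_\infty\le1. \tag{1}$$
Up to a constant, the usual normalization [4] reads $\|\phi(x)\|\le1$ and $\|M\|_{2\to1}\le\sqrt d$.

Nominal quantities carry the superscript $\circ$. We write $\mathcal N_d(\varepsilon)$ for the stage models of rank at most $d$ within distance $\varepsilon$ of $p^\circ$. Throughout, $0<\varepsilon\le1$.

**Duple perturbation.** Given an occupancy measure $q\in\Delta(\mathcal X)$ and a next-step value $V$, the robust update of [1] solves
$$\min_{(\xi,\eta)\in\widehat{\mathcal M}}\big\langle\mathbb E_q[\phi^\circ]+\eta,\ \omega_V^\circ+\xi\big\rangle,\qquad\widehat{\mathcal M}=\{\|\xi\|\le R_\xi\}\times\{\|\eta\|\le R_\eta\}. \tag{2}$$
We also consider products $\widehat{\mathcal M}=\mathcal E_\xi\times\mathcal E_\eta$ of two ellipsoids.

## 3 Covering Nearby Low-rank MDPs with $(\xi,\eta)$-Rectangular Sets

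### 3.1 The Challenges of Choosing the Radii

A normalized representation may need a constant radius to express an arbitrarily small change in the kernel.

**Example 1 (whitened features).** Let $\mathcal S=\mathcal A=\{\pm1\}$ and $d=2$, with zero rewards. The kernels
$$\mathbb P^\circ(s'\mid s,a)=\tfrac12(1+\varepsilon ss'),\qquad\mathbb P(s'\mid s,a)=\tfrac12(1+\varepsilon as')$$
are at distance $\varepsilon$. Represent the first by $\phi^\circ(s,a)=(1,s)/\sqrt2$ and $\mu^\circ(s')=(1,\varepsilon s')/\sqrt2$. Since $\mathbb P$ has rank two, each of its two-dimensional representations has $\phi(1,a)=\phi(-1,a)$. Some feature must therefore move by at least $1/\sqrt2$, whatever happens to the factors.

The remedy in this example is to give the weak coordinate weight $\sqrt\varepsilon$ on both sides. In general, the directions may have many different strengths, with no gap between strong and weak ones.

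With $2d$ extra coordinates, one could simply factorize $p-p^\circ$ on its own. The sets of [1] keep the dimension fixed, so the perturbed model must reuse the nominal coordinates. This is the main difficulty.

### 3.2 The Proposed Covering Criterion

**Definition 1.** Fix a nominal representation. A set $\widehat{\mathcal M}$ *covers* $\mathcal N_d(\varepsilon)$ if every $p\in\mathcal N_d(\varepsilon)$ has a $d$-dimensional representation such that
$$\big(\omega_V-\omega_V^\circ,\ \phi(x)-\phi^\circ(x)\big)\in\widehat{\mathcal M}\qquad\text{for all }x\in\mathcal X,\ V:\mathcal S\to[0,H].$$
Its *width* is
$$\max_{x,V}\Big\{\langle\phi^\circ(x),\omega_V^\circ\rangle-\min_{(\xi,\eta)\in\widehat{\mathcal M}}\langle\phi^\circ(x)+\eta,\omega_V^\circ+\xi\rangle\Big\}.$$

If a convex set covers $\mathcal N_d(\varepsilon)$, then (2) is a lower bound on $\mathbb E_q[r+\mathbb PV]$ for every model in $\mathcal N_d(\varepsilon)$. The width is the most that one robust update can fall below the nominal update.

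### 3.3 Rationale of Perturbing Both Features and Factors

The following bound applies to every representation of every nominal model that has many weak directions.

**Theorem 1 (Both radii are needed).** *Let $d\ge2$, $k=\lfloor d/2\rfloor$ and $|\mathcal S|\ge k(d+1)$. Suppose $p^\circ$ is within distance $\varepsilon/16$ of a stage model of rank at most $d-k$. If a product of ellipsoids $\widehat{\mathcal M}$ covers $\mathcal N_d(\varepsilon)$ around some $d$-dimensional representation of $p^\circ$, then*
$$\max_{(\xi,\eta)\in\widehat{\mathcal M}}\langle\xi,\eta\rangle\ge\frac{H\sqrt k\,\varepsilon}{16}.$$
*For Euclidean balls, the left-hand side is $R_\xi R_\eta$.*

The proof is in Appendix A.

## 4 The Balanced Representation

### 4.1 Algorithm Design

A Lewis basis puts the factors in isotropic position, and an optimal design does the same for the features. We take the coordinates halfway between the two.

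> **Algorithm 1: Balanced representation and radii**
>
> *Input:* a nominal stage model $p^\circ$ of rank $d_0\le d$, and a tolerance $\varepsilon$.
>
> 1. Find a basis $L\in\mathbb R^{n\times d_0}$ of $\operatorname{span}\{p^\circ(x)\}$ whose nonzero rows $\ell_i$ satisfy $\sum_i\ell_i\ell_i^\top/\|\ell_i\|=I/\sqrt{d_0}$. Write $p^\circ(x)=Lu(x)$.
> 2. Find $\varrho\in\Delta(\mathcal X)$ such that $\Sigma=\mathbb E_\varrho[uu^\top]$ is invertible and $u(x)^\top\Sigma^{-1}u(x)\le d_0$ for all $x$.
> 3. Pad $L$, $u$ and $\Sigma$ with zeros to dimension $d$, and set
> $$\phi^\circ(x)=\Sigma^{-1/4}u(x)/\sqrt d,\qquad M^\circ=\sqrt d\,L\Sigma^{1/4}.$$
> 4. With $\sigma^2=\lambda_{\min}(\Sigma)$ and $\theta=\varepsilon/(\sigma^2+\varepsilon^2)^{1/4}$, set $R_\eta=15\theta$ and $R_\xi=48H\sqrt d\,\theta$.

The basis in line 1 exists by Lewis's theorem [15], and the design in line 2 exists by the Kiefer–Wolfowitz theorem [16]. The representation does not depend on $\varepsilon$. Since $\theta\le\min\{\sqrt\varepsilon,\varepsilon/\sqrt\sigma\}$, the radii become linear in $\varepsilon$ when the model is well conditioned.

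### 4.2 Computational Considerations

Both the basis and the design can be approximated in time polynomial in the size of the nominal model [23, 24]. Our proof that each nearby model has a nearby representation is not constructive. A planner never needs that representation, because (2) uses only the nominal one and the radii.

## 5 Theoretical Analysis

**Theorem 2 (Covering).** *The balanced representation satisfies $\|\phi^\circ(x)\|\le1$ and $\|M^\circ\|_{2\to1}\le\sqrt d$. Every $p\in\mathcal N_d(\varepsilon)$ has a $d$-dimensional representation $(\phi,M)$ with*
$$\max_x\|\phi(x)-\phi^\circ(x)\|\le15\,\theta,\qquad\|M-M^\circ\|_{2\to1}\le24\sqrt d\,\theta.$$
*Consequently, the balls returned by Algorithm 1 cover $\mathcal N_d(\varepsilon)$.*

If the real model has rank exactly $d$, its representations differ only by a change of basis. Theorem 2 then says that one change of basis brings all of its features and factors close to the nominal ones.

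**Theorem 3 (Optimal width).** *Let $d\ge2$. For each nominal model of rank at most $d$, take the infimum of the width over its representations and the sets that cover $\mathcal N_d(\varepsilon)$. The supremum of this quantity over nominal models is*

1. *$\Theta(H\sqrt{d\varepsilon})$ for products of Euclidean balls;*
2. *$\Theta(H\sqrt d\,\varepsilon)$ for products of ellipsoids.*

*The second rate is attained around $(u/\sqrt d,\sqrt d\,L)$ by the constraints $\|\eta\|\le14\varepsilon$ and $\|(\Sigma+\varepsilon^2I)^{1/2}\xi\|\le46H\sqrt d\,\varepsilon$.*

An unstructured ball of kernels loses at most $2H\varepsilon$ per update. Thus $\sqrt d$ is the price of describing the uncertainty by two $d$-dimensional ellipsoids, and a further $1/\sqrt\varepsilon$ is the price of making both round.

Learned simulators are usually accurate only on average over occupancy measures. This is enough here, since $\eta$ in (2) is also an average.

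**Theorem 4 (On-policy error).** *Let $\mathcal D\subseteq\Delta(\mathcal X)$ be nonempty and compact, for example the set of nominal occupancy measures. There is a nominal representation, depending only on $p^\circ,d,\mathcal D,\varepsilon$, with $\max_{q\in\mathcal D}\|\mathbb E_q\phi^\circ\|\le1$ and $\|M^\circ\|_{2\to1}\le\sqrt{2d}$, for which the following holds. Every stage model of rank at most $d$ with $\max_{q\in\mathcal D}\mathbb E_q\|p-p^\circ\|_1\le\varepsilon$ has a representation with*
$$\max_{q\in\mathcal D}\mathbb E_q\|\phi-\phi^\circ\|\le14\sqrt\varepsilon,\qquad\|M-M^\circ\|_{2\to1}\le23\sqrt{d\varepsilon}.$$

**Proof sketch.** We construct one linear map that assigns coordinates to the rows of both models. It is built from an auxiliary inner product, which must in turn be tuned to the directions where the map is largest. The direct rotation jumps when a principal angle crosses a right angle, so Brouwer's theorem does not resolve this circularity. We proceed in three steps.

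*Step 1: Self-consistent triangularization.* We pair the two subspaces through a triangular form, for which a fixed point does exist. Let $\mathrm{Sym}_d$ denote the real symmetric $d\times d$ matrices.

**Lemma 5.** *Let $\mathcal K\subset\mathbb R^l$ be nonempty, compact and convex. Let $T:\mathcal K\to\mathbb R^{d\times d}$, $A:\mathcal K\to\mathrm{Sym}_d$ and $\Phi:\mathcal K\times\mathrm{Sym}_d\to\mathcal K$ be continuous. Then there are $c\in\mathcal K$, orthogonal matrices $U,U'$, and a diagonal matrix $D$ with nonincreasing entries such that*
$$A(c)=UDU^\top,\qquad U^\top T(c)U'\text{ is upper triangular},\qquad\Phi(c,U'DU'^\top)=c.$$

*Step 2: Triangular completion.* The triangular matrix may be nearly singular. We repair it from the opposite triangle, with no loss in the number of blocks.

**Lemma 6.** *Let $T$ be block upper triangular with square diagonal blocks, and let $\delta>0$. There is a block lower triangular $N$, each of whose blocks has norm at most $\delta$, such that $\sigma_{\min}(T+N)\ge\delta$.*

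*Step 3: A common complement.* The two lemmas give the following result, which holds in any norm.

**Theorem 7.** *Let $\|\cdot\|_E$ be a norm on $\mathbb R^m$. Let $L\in\mathbb R^{m\times d}$ be injective, and suppose that $\|LB\|_{2\to E}\le1$ implies $\|B\|_F\le\kappa$ for all $B\in\mathbb R^{d\times d}$. Let $W'$ be any $d$-dimensional subspace, and let $C_0\succeq0$ satisfy $\|C_0^{1/2}\|_{2\to E}\le1$. Then there are a basis $L'\in\mathbb R^{m\times d}$ of $W'$ and a matrix $K\in\mathbb R^{d\times m}$ with*
$$KL=KL'=I,\qquad\|Kb\|\le11\kappa\|b\|_E\ \ \text{for all }b,\qquad\|(I-L'K)C_0^{1/2}\|_{2\to E}\le16.$$

We apply this with $W'$ containing the rows of the real model. The bound on $K$ controls the features, and the last bound controls the factors. Appendix B proves Lemmas 5 and 6 and Theorem 7. Appendix C derives the upper bounds.

## 6 Conclusion

Around a balanced representation, duple ambiguity sets of relative radius $O(\sqrt\varepsilon)$ contain every $\varepsilon$-close low-rank MDP. Both perturbations are necessary, and the square root is unavoidable for Euclidean balls. Reshaping the factor ball restores a width linear in $\varepsilon$.

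Our width bounds concern a single update with values in $[0,H]$, and we have not optimized the constants. It remains open whether the aligning change of basis can be found in polynomial time, and whether product sets other than ellipsoids can avoid the factor $\sqrt d$.

## References

[1] Y. Hu, H. Ma, B. Dai, N. Li. Efficient duple perturbation robustness in low-rank MDPs. arXiv:2404.08089, 2024.

[2] G. Iyengar. Robust dynamic programming. *Math. Oper. Res.*, 2005.

[3] A. Nilim, L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Oper. Res.*, 2005.

[4] C. Jin, Z. Yang, Z. Wang, M. Jordan. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020.

[5] A. Agarwal, S. Kakade, A. Krishnamurthy, W. Sun. FLAMBE: Structural complexity and representation learning of low rank MDPs. *NeurIPS*, 2020.

[6] V. Goyal, J. Grand-Clément. Robust Markov decision processes: Beyond rectangularity. *Math. Oper. Res.*, 2023.

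[7] X. Ma et al. Distributionally robust offline reinforcement learning with linear function approximation. arXiv:2209.06620.

[8] M. Nouiehed, M. Razaviyayn. Learning deep models: Critical points and local openness. arXiv:1803.02968.

[9] S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi, B. Recht. Low-rank solutions of linear matrix equations via Procrustes flow. *ICML*, 2016.

[10] J. Cape, M. Tang, C. Priebe. The two-to-infinity norm and singular subspace geometry with applications to high-dimensional statistics. *Ann. Statist.*, 2019.

[11] S. Stojanovic, Y. Jedra, A. Proutiere. Spectral entry-wise matrix estimation for low-rank reinforcement learning. *NeurIPS*, 2023.

[12] Z. Zhao, S. Li. Low-interaction-rank learning: Unifying multiplicative dual-encoder heads. arXiv:2608.11661, 2026.

[13] R. Powers, E. Størmer. Free states of the canonical anticommutation relations. *Comm. Math. Phys.*, 1970.

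[14] B. Nielsen, E. Marconato, A. Dittadi, L. Gresele. When does closeness in distribution imply representational similarity? An identifiability perspective. arXiv:2506.03784, 2025.

[15] D. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.*, 1978.

[16] J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.

[17] T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.

[18] J. Zhang, S. Fattahi, R. Zhang. Preconditioned gradient descent for over-parameterized nonconvex matrix factorization. *NeurIPS*, 2021.

[19] M. Kadec, M. Snobar. Certain functionals on the Minkowski compactum. *Mat. Zametki*, 1971.

[20] C. Davis, W. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.*, 1970.

[21] D. Drivaliaris, N. Yannakakis. Subspaces with a common complement in a Banach space. arXiv:0805.4707.

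[22] M. Krein, M. Krasnoselskii, D. Milman. On the defect numbers of linear operators in Banach space and on some geometric questions. *Sb. Trudov Inst. Mat. Akad. Nauk Ukr. SSR*, 1948.

[23] M. Cohen, R. Peng. $\ell_p$ row sampling by Lewis weights. *STOC*, 2015.

[24] M. Todd. *Minimum-Volume Ellipsoids: Theory and Algorithms*. SIAM, 2016.

[25] Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.*, 1998.

[26] J. Milnor. *Topology from the Differentiable Viewpoint*. University Press of Virginia, 1965.

## Appendix A: Lower Bounds

Averaging over random signs shows that for any vectors $b_1,\dots,b_k$ there are signs $\tau_i$ with
$$\Big\|\sum_i\tau_ib_i\Big\|^2\ge\sum_i\|b_i\|^2. \tag{3}$$

### A.1 Proof of Theorem 1

Choose disjoint sets $\mathcal X_1,\dots,\mathcal X_k\subseteq\mathcal X$ and disjoint sets $\mathcal S_1,\dots,\mathcal S_k\subseteq\mathcal S$, all of size $d+1$. By linear dependence, there are $y_i$ supported on $\mathcal X_i$, $f_i$ supported on $\mathcal S_i$, and states $s_i\in\mathcal S_i$ with
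$$\sum_xy_i(x)\phi^\circ(x)=0,\quad\|y_i\|_1=1,\qquad\sum_sf_i(s)\mu^\circ(s)=0,\quad f_i(s_i)=\|f_i\|_\infty=1.$$
Pairing the first identity with $\sum_s\mu^\circ(s)$ gives $\sum_xy_i(x)=0$. The positive entries of $y_i$ therefore sum to $1/2$. Also, $\mathbb P^\circ f_i=0$.

Let $p^1$ be the model of rank at most $d-k$ in the hypothesis. Then $\|\mathbb P^1f_i\|_\infty\le\varepsilon/8$. Put $t=\varepsilon/2$, and define
$$p(x)=(1-t)\,p^1(x)+\tfrac t2(0,\delta_{s_i})\qquad\text{if }y_i(x)>0,$$
with $p(x)=p^1(x)$ at all remaining $x$. This is a stage model of rank at most $d$. Its distance from $p^\circ$ is at most $3\varepsilon/4+\varepsilon/16$, so $p\in\mathcal N_d(\varepsilon)$.

Take the representation of $p$ given by Definition 1, and set
$$a_i=\sum_xy_i(x)\big(\phi(x)-\phi^\circ(x)\big),\qquad b_i=\sum_sf_i(s)\big(\mu(s)-\mu^\circ(s)\big).$$
The nominal terms in both sums vanish. Hence
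$$\langle a_i,b_i\rangle=\sum_xy_i(x)[\mathbb Pf_i](x)\ge\frac t2-\frac\varepsilon8=\frac\varepsilon8.$$

Write $\mathcal E_\eta=\{Bw:\|w\|\le1\}$. This set is symmetric and convex, so it contains $a_i$. It follows that $\|B^\top b_i\|\ge\varepsilon/8$. By (3), there are signs with $\|B^\top\sum_i\tau_ib_i\|\ge\sqrt k\,\varepsilon/8$.

The functions $V_\pm=\frac H2(1\pm\sum_i\tau_if_i)$ take values in $[0,H]$. Half the difference of the vectors $\omega_{V_\pm}-\omega^\circ_{V_\pm}$ is $\xi=\frac H2\sum_i\tau_ib_i$, so $\xi\in\mathcal E_\xi$. Finally,
$$\max_{\eta\in\mathcal E_\eta}\langle\xi,\eta\rangle=\|B^\top\xi\|\ge H\sqrt k\,\varepsilon/16.\qquad\blacksquare$$

### A.2 Proof of Theorem 3 (lower bounds)

Take $k=\lfloor d/2\rfloor$, $|\mathcal S|\ge k(d+1)$ and zero rewards. Let every pair $x$ move deterministically to one of $k$ states $z_1,\dots,z_k$, with each $z_i$ used. The rank is $k\le d-k$, so Theorem 1 applies.

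For ellipsoids, the losses in Definition 1 at $(-\xi,\eta)$ and $(\xi,-\eta)$ average to $\langle\xi,\eta\rangle$. The width is therefore at least $H\sqrt k\,\varepsilon/16$.

For balls, put $\alpha=\max_x\|\phi^\circ(x)\|$ and $\beta=\max_V\|\omega_V^\circ\|$. Each $z_i$ is reached with probability one from some $x$, so $\|\mu^\circ(z_i)\|\ge1/\alpha$. Apply (3) to these vectors and compare the two functions $V_\pm=\frac H2(1\pm\sum_i\tau_i\mathbf 1_{z_i})$. This gives $\beta\ge H\sqrt k/(2\alpha)$. Perturbing one side at a time shows that the width is at least
$$\max\{R_\xi\alpha,R_\eta\beta\}\ge\sqrt{R_\xi R_\eta\alpha\beta}\ge H\sqrt{k\varepsilon/32}.\qquad\blacksquare$$

## Appendix B: The Common Complement

### B.1 Self-consistent Triangularization

*Proof of Lemma 5.* We use the parity argument behind the mod 2 degree [26].

For a complete flag $F=(F_1\subset\dots\subset F_d=\mathbb R^d)$ and $\lambda\in\mathbb R^d$, put
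$$D(\lambda,F)=\lambda_dI+\sum_{i<d}(\lambda_i-\lambda_{i+1})P_{F_i},$$
where $P_{F_i}$ is the orthogonal projection onto $F_i$. Let $\mathcal Z$ be the set of tuples $z=(c,\lambda,F,F',B)$ in which $c\in\mathbb R^l$, $\lambda\in\mathbb R^d$, $F$ and $F'$ are complete flags, and $B\in\mathbb R^{d\times d}$ satisfies $BF_i'\subseteq F_i$ for all $i$.

The set $\mathcal Z$ is a vector bundle over the product of two flag manifolds. Its dimension is
$$l+d+d(d-1)+\tfrac12d(d+1),$$
which equals the dimension of $\mathcal Y=\mathbb R^l\times\mathbb R^{d\times d}\times\mathrm{Sym}_d$. Let $\mathcal Z_+$ be the closed subset on which $\lambda_1\ge\dots\ge\lambda_d$.

The smooth map $\Pi(z)=(c,B,D(\lambda,F))$ from $\mathcal Z$ to $\mathcal Y$ is proper, because flag manifolds are compact. Almost every point of $\mathcal Y$ has exactly one preimage in $\mathcal Z_+$. Indeed, a symmetric matrix with simple spectrum determines $\lambda$ and $F$, and an invertible $B$ then determines $F'$.

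Let $\bar c$ be the point of $\mathcal K$ nearest to $c$. The map
$$g(c,A')=\big(\Phi(\bar c,A'),\,T(\bar c),\,A(\bar c)\big)\in\mathcal Y$$
is bounded and continuous. Fix $\tau\in(0,1)$ and a smooth map $g_\tau$ uniformly within $\tau$ of $g$. Then
$$\mathcal H(z,t)=\Pi(z)-t\,g_\tau\big(c,D(\lambda,F')\big)$$
is smooth and proper on $\mathcal Z\times[0,1]$.

Consider a wall $\{\lambda_i=\lambda_{i+1}\}\times[0,1]$. On it, $\mathcal H$ does not depend on $F_i$ or $F_i'$. It therefore factors smoothly through the manifold obtained by forgetting these two subspaces and the constraint $BF_i'\subseteq F_i$. Relative to $\mathcal Z$, the dimension of that manifold changes as follows:

- the equation $\lambda_i=\lambda_{i+1}$ removes one dimension;
- forgetting $F_i$ and $F_i'$ removes two;
- dropping the constraint on $B$ adds one;
- the variable $t$ adds one.

Its dimension is $\dim\mathcal Y-1$, so the image of each wall has measure zero.

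By Sard's theorem, we can choose $y\in\mathcal Y$ with $\|y\|\le\tau$ that is a regular value of $\mathcal H$ and of its restrictions to $t=0$ and $t=1$. We may also require that $y$ avoids the images of the walls and has exactly one $\Pi$-preimage in $\mathcal Z_+$.

The set $\mathcal H^{-1}(y)\cap(\mathcal Z_+\times[0,1])$ is then a compact one-dimensional manifold whose boundary consists of its points with $t\in\{0,1\}$. It has an even number of boundary points, exactly one of which has $t=0$. Hence one has $t=1$. This gives $z\in\mathcal Z_+$ with
$$\big\|\Pi(z)-g(c,D(\lambda,F'))\big\|\le2\tau.$$

Let $\tau\to0$. By properness, a subsequence converges to a point of $\mathcal Z_+$ with $\Pi(z)=g(c,D(\lambda,F'))$. Its first component lies in $\mathcal K$, so $\bar c=c$. Let $U$ and $U'$ be orthonormal bases adapted to $F$ and $F'$, and let $D=\operatorname{diag}(\lambda)$. These have the three required properties. $\blacksquare$

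### B.2 Triangular Completion

*Proof of Lemma 6.* Rescale so that $\delta=1$, and use induction on the number of blocks. For one block, raise every singular value below $1$ to $1$.

For more blocks, apply the induction hypothesis to the leading blocks and, separately, to the last diagonal block. This leaves a matrix $\left(\begin{smallmatrix}T_1&B\\0&T_2\end{smallmatrix}\right)$ with $\sigma_{\min}(T_1),\sigma_{\min}(T_2)\ge1$. It remains to fill the lower left corner with a matrix $Z$ of norm at most $1$. We have
$$\begin{pmatrix}T_1&B\\Z&T_2\end{pmatrix}=\begin{pmatrix}T_1&0\\0&I\end{pmatrix}\begin{pmatrix}I&B'\\Z&I\end{pmatrix}\begin{pmatrix}I&0\\0&T_2\end{pmatrix},\qquad B'=T_1^{-1}BT_2^{-1}.$$

Take a singular value decomposition $B'=\sum_it_ia_ib_i^\top$, and set $Z=-\sum_i\min\{t_i,1\}\,b_ia_i^\top$. The middle factor is then an orthogonal direct sum of an identity matrix and the matrices
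$$J_t=\begin{pmatrix}1&t\\-\min\{t,1\}&1\end{pmatrix},\qquad t=t_i.$$
For $t\le1$ we have $J_t^\top J_t=(1+t^2)I$. For $t\ge1$ we have
$$J_t^\top J_t-I=\begin{pmatrix}1&t-1\\t-1&t^2\end{pmatrix}\succeq0.$$
All three factors have smallest singular value at least $1$, and so does their product. $\blacksquare$

### B.3 Proof of Theorem 7

**Choosing the inner product.** Let $\mathcal C=\{C\succeq0:\|C^{1/2}\|_{2\to E}\le1\}$. Equivalently, $C\succeq0$ lies in $\mathcal C$ when $f^\top Cf\le1$ for every $f$ in the dual unit ball. Thus $\mathcal C$ is compact and convex, and it contains $bb^\top$ whenever $\|b\|_E\le1$.

Fix a positive definite $C_1\in\mathcal C$ and a basis $L_1$ of $W'$. For $X\in\mathcal C$, define
$$C=\tfrac13(C_0+C_1+X),\qquad A=(L^\top C^{-1}L)^{-1},$$
$$O=C^{-1/2}LA^{1/2},\qquad O'=C^{-1/2}L_1(L_1^\top C^{-1}L_1)^{-1/2},\qquad T=O^\top O'.$$
These depend continuously on $X$, and $O,O'$ have orthonormal columns. Since $C\in\mathcal C$ and $LA^{1/2}=C^{1/2}O$, the hypothesis on $L$ gives $\operatorname{tr}A\le\kappa^2$.

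For $A'\in\mathrm{Sym}_d$, put
$$\Theta=C^{-1/2}\big(OAO^\top+O'A'O'^\top\big)C^{-1/2},$$
and let $\Phi(X,A')$ be the Frobenius projection of $X+\Theta$ onto $\mathcal C$. Apply Lemma 5 with $\mathcal K=\mathcal C$. We obtain $X$, orthogonal $U,U'$, and $G=\operatorname{diag}(g_1,\dots,g_d)$ with $g_1\ge\dots\ge g_d>0$, such that
$$A=UG^2U^\top,\qquad\bar T:=U^\top TU'\text{ is upper triangular},$$
and $\Phi(X,A')=X$ for $A'=U'G^2U'^\top$.

The last condition says that $X$ maximizes $\operatorname{tr}(\Theta\,\cdot)$ over $\mathcal C$. Since $\Theta\succeq0$ and $X\preceq3C$, every $b$ with $\|b\|_E\le1$ satisfies
$$b^\top\Theta b\le\operatorname{tr}(\Theta X)\le3\operatorname{tr}(\Theta C)=3(\operatorname{tr}A+\operatorname{tr}A')\le6\kappa^2.$$
Set $Y=OU$ and $Y'=O'U'$, so that $Y^\top Y'=\bar T$ and $\|\bar T\|\le1$. With $z=C^{-1/2}b$, the last display becomes
$$\|GY^\top z\|^2+\|GY'^\top z\|^2\le6\kappa^2\|b\|_E^2. \tag{4}$$

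**Repairing the triangular matrix.** Put index $i$ in block $j\ge0$ when $2^{-j-1}g_1<g_i\le2^{-j}g_1$. Some blocks may be empty. Let $\hat G$ equal $2^{-j}g_1I$ on block $j$, so that $\|Gw\|\le\|\hat Gw\|\le2\|Gw\|$ for all $w$.

Conjugation by $\hat G$ multiplies the $j$-th block subdiagonal by $2^{-j}$. The norm of a block subdiagonal is the largest norm of its blocks. Hence every block lower triangular $B$ with blocks of norm at most $\beta$ satisfies
$$\|\hat GB\hat G^{-1}\|\le2\beta. \tag{5}$$

Apply Lemma 6 to $\bar T$ with $\delta=1/8$ to obtain $N$. Then $\|(\bar T+N)^{-1}\|\le8$. By (5),
$$\|\hat GN\hat G^{-1}\|\le\tfrac14,\qquad\|\hat G\bar T^\top\hat G^{-1}\|\le2.$$
A Neumann series shows that $J=I+N\bar T^\top$ is invertible, with $\|\hat GJ^{-1}\hat G^{-1}\|\le2$.

**Defining the maps.** Let $Z=Y^\top+NY'^\top$, so that $ZY=J$ and $ZY'=\bar T+N$. Define
$$K=UGJ^{-1}ZC^{-1/2},\qquad L'=C^{1/2}Y'(\bar T+N)^{-1}JG^{-1}U^\top.$$
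The columns of $L'$ form a basis of $W'$, and $KL'=I$. Since $C^{-1/2}L=YG^{-1}U^\top$, we also have $KL=I$.

By (4) and the Cauchy–Schwarz inequality,
$$\|Kb\|\le2\|\hat GZz\|\le4\|GY^\top z\|+\|GY'^\top z\|\le\sqrt{17\cdot6}\,\kappa\|b\|_E\le11\kappa\|b\|_E.$$

Finally, the identity $Z=(\bar T+N)Y'^\top+Y^\top(I-Y'Y'^\top)$ gives
$$I-L'K=C^{1/2}\big(I-Y'(\bar T+N)^{-1}Y^\top\big)\big(I-Y'Y'^\top\big)C^{-1/2}.$$
The product of the two middle factors has norm at most $9$. Moreover, $\|C^{1/2}\|_{2\to E}\le1$ and $\|C^{-1/2}C_0^{1/2}\|\le\sqrt3$. Therefore $\|(I-L'K)C_0^{1/2}\|_{2\to E}\le9\sqrt3<16$. $\blacksquare$

## Appendix C: Upper Bounds

### C.1 Properties of the Lewis Basis

**Lemma 8.** *The matrix $L$ in line 1 of Algorithm 1 satisfies $\|Lw\|_1\le\|w\|\le\sqrt{d_0}\,\|Lw\|_1$ for all $w\in\mathbb R^{d_0}$. For any matrix $B$ with $d_0$ rows, $\|LB\|_{2\to1}\le1$ implies $\|B\|_F^2\le1.6\,d_0$.*

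*Proof.* Discard the zero rows of $L$. Taking traces in line 1 gives $\sum_i\|\ell_i\|=\sqrt{d_0}$. Hence
$$\|Lw\|_1^2\le\Big(\sum_i\|\ell_i\|\Big)\sum_i\frac{\langle\ell_i,w\rangle^2}{\|\ell_i\|}=\|w\|^2.$$
With $\hat\ell_i=\ell_i/\|\ell_i\|$ we have $w=\sqrt{d_0}\sum_i\langle\ell_i,w\rangle\hat\ell_i$, which gives the second inequality.

Similarly, $B=\sqrt{d_0}\sum_i\hat\ell_iz_i^\top$, where the $z_i$ are the rows of $LB$. The positive semidefinite Grothendieck inequality [25] states that
$$\sum_{i,j}S_{ij}\langle v_i,v_j\rangle\le\frac\pi2\max_{\|f\|_\infty\le1}f^\top Sf$$
for $S\succeq0$ and unit vectors $v_i$. Taking $S_{ij}=\langle z_i,z_j\rangle$ and $v_i=\hat\ell_i$ yields $\|B\|_F^2\le\frac\pi2d_0\|LB\|_{2\to1}^2$. $\blacksquare$

### C.2 Aligning the Two Models

From now on $L$ and $u$ are padded to dimension $d$. Write $e=p-p^\circ$. We extend $u$, $p^\circ$ and $e$ linearly to distributions $q\in\Delta(\mathcal X)$, identifying each $x$ with its point mass.

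**Lemma 9.** *Let $\varrho$ be a finitely supported distribution on $\Delta(\mathcal X)$. Put $\Sigma=\mathbb E_{q\sim\varrho}[u(q)u(q)^\top]$ and $\Lambda=(\Sigma+\varepsilon^2I)^{1/2}$. If $p$ has rank at most $d$ and $\|e(q)\|_1\le\varepsilon$ on the support of $\varrho$, then there are $\Gamma\in\mathbb R^{n\times d}$ and $v:\mathcal X\to\mathbb R^d$ with*
$$p(x)=(L+\Gamma)\big(u(x)+v(x)\big),\qquad\|v(x)\|\le14\sqrt d\,\|e(x)\|_1,\qquad\|\Gamma\Lambda\|_{2\to1}\le23\varepsilon.$$

*Proof.* Embed $\mathbb R^n$ in $\mathbb R^n\times\mathbb R^{d-d_0}$, with the norm $\|(b,b')\|_E=(\|b\|_1^2+\|b'\|^2)^{1/2}$. Append the rows $(0\ \ I_{d-d_0})$ to $L$ to obtain an injective matrix $\bar L$. Then $\bar Lu(x)=p^\circ(x)$.

By Lemma 8, $\|\bar L\|_{2\to E}\le1$. If $\|\bar LB\|_{2\to E}\le1$, the same lemma gives $\|B\|_F^2\le1.6\,d_0+(d-d_0)$. We may therefore take $\kappa=\sqrt{1.6\,d}$ in Theorem 7.

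Let $W'$ be a $d$-dimensional subspace containing every $p(x)$, and set
$$C_0=\tfrac12\big(\varepsilon^{-2}\,\mathbb E_\varrho[ee^\top]+\bar L\bar L^\top\big).$$
By convexity, $\|C_0^{1/2}\|_{2\to E}\le1$. Let $K$ and $L'$ be given by Theorem 7 for $\bar L$, and put $v(x)=Ke(x)$ and $\bar\Gamma=L'-\bar L$. Since $L'K$ is the identity on $W'$,
$$p(x)=L'Kp(x)=L'\big(u(x)+v(x)\big).$$
The bound on $v$ follows from $11\sqrt{1.6}<14$.

Next, $(I-L'K)\bar L=-\bar\Gamma$ and $(I-L'K)p(x)=0$. Hence $(I-L'K)e(q)=\bar\Gamma u(q)$, and
$$\bar\Gamma\Lambda^2\bar\Gamma^\top=2\varepsilon^2(I-L'K)\,C_0\,(I-L'K)^\top.$$
Thus $\|\bar\Gamma\Lambda\|_{2\to E}\le16\sqrt2\,\varepsilon<23\varepsilon$. Let $\Gamma$ consist of the first $n$ rows of $\bar\Gamma$. $\blacksquare$

### C.3 Proof of Theorem 2

**Normalization.** Lemma 8 and line 2 of Algorithm 1 give $\|u(x)\|\le\sqrt d$ and $\|\Sigma^{-1/2}u(x)\|\le\sqrt d$. Therefore
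$$d\,\|\phi^\circ(x)\|^2=\langle u(x),\Sigma^{-1/2}u(x)\rangle\le d.$$
For $\|f\|_\infty\le1$, the vector $g=L^\top f$ satisfies $\|g\|\le1$ and $g^\top\Sigma g=\mathbb E_\varrho\langle f,p^\circ\rangle^2\le1$. Hence
$$\|M^{\circ\top}f\|^2=d\,\langle g,\Sigma^{1/2}g\rangle\le d.$$

**Perturbation.** Apply Lemma 9 with the design from line 2, and represent $p$ by
$$\phi(x)=\Lambda^{-1/2}\big(u(x)+v(x)\big)/\sqrt d,\qquad M=\sqrt d\,(L+\Gamma)\Lambda^{1/2}.$$
Note that $\varepsilon\|\Lambda^{-1/2}\|=\theta$.

Let $D=\Lambda^{1/2}-\Sigma^{1/4}$. If $s$ is an eigenvalue of $\Sigma^{1/2}$ and $\lambda=\sqrt{s^2+\varepsilon^2}$, then
$$0\le\sqrt\lambda-\sqrt s\le\frac{\lambda-s}{\sqrt\lambda}\le\frac{\varepsilon}{\sqrt\lambda}.$$
So $\|D\|\le\theta$. We now have
$$M-M^\circ=\sqrt d\,\big(LD+(\Gamma\Lambda)\Lambda^{-1/2}\big),$$
$$\sqrt d\,\big(\phi(x)-\phi^\circ(x)\big)=\Lambda^{-1/2}v(x)-D\,\big(\Lambda^{-1/2}\Sigma^{1/4}\big)\,\Sigma^{-1/2}u(x).$$
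The first identity gives $\|M-M^\circ\|_{2\to1}\le24\sqrt d\,\theta$. Since $\|\Lambda^{-1/2}\Sigma^{1/4}\|\le1$, the second gives $\|\phi(x)-\phi^\circ(x)\|\le15\theta$. By (1), $\|\omega_V-\omega_V^\circ\|\le48H\sqrt d\,\theta$ for every $V:\mathcal S\to[0,H]$. $\blacksquare$

### C.4 Proof of Theorem 3 (upper bounds)

For balls, use Theorem 2. Since $\|\phi^\circ(x)\|\le1$ and $\|\omega_V^\circ\|\le2H\sqrt d$, the width is at most
$$R_\xi+2H\sqrt d\,R_\eta+R_\xi R_\eta=H\sqrt d\,(78\theta+720\theta^2)=O(H\sqrt{d\varepsilon}).$$

For ellipsoids, take $\phi^\circ=u/\sqrt d$ and $M^\circ=\sqrt d\,L$. By Lemma 9, each $p\in\mathcal N_d(\varepsilon)$ has the representation $\phi=(u+v)/\sqrt d$, $M=\sqrt d\,(L+\Gamma)$. By (1), its perturbations satisfy $\|\eta\|\le14\varepsilon$ and $\|\Lambda\xi\|\le46H\sqrt d\,\varepsilon$. The stated set therefore covers $\mathcal N_d(\varepsilon)$.

We have $\|\Lambda^{-1}\phi^\circ(x)\|\le1$, and $\|\Lambda^{-1}\eta\|\le14$ on this set. Each loss in Definition 1 is thus at most
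$$\|\eta\|\,\|\omega_V^\circ\|+\big\|\Lambda^{-1}(\phi^\circ(x)+\eta)\big\|\,\|\Lambda\xi\|\le(28+15\cdot46)\,H\sqrt d\,\varepsilon.\qquad\blacksquare$$

### C.5 Proof of Theorem 4

Apply the Kiefer–Wolfowitz theorem to the compact set $\{u(q):q\in\mathcal D\}$ within its span. This gives a finitely supported design $\varrho$ on $\mathcal D$. With $\Sigma$ and $\Lambda$ as in Lemma 9, we have $\|\Lambda^{-1}u(q)\|\le\sqrt d$ for all $q\in\mathcal D$. Set
$$\phi^\circ=\Lambda^{-1/2}u/\sqrt d,\qquad M^\circ=\sqrt d\,L\Lambda^{1/2}.$$
For $q\in\mathcal D$ we have $d\,\|\mathbb E_q\phi^\circ\|^2=\langle u(q),\Lambda^{-1}u(q)\rangle\le d$. For $g=L^\top f$ with $\|f\|_\infty\le1$, the estimates of Appendix C.3 give $\langle g,\Lambda g\rangle\le\sqrt{1+\varepsilon^2}\le2$. This proves the normalization.

Every model in the statement satisfies $\|e(q)\|_1\le\mathbb E_q\|e\|_1\le\varepsilon$ on $\mathcal D$, so Lemma 9 applies. Define $\phi$ and $M$ as in Appendix C.3. Then
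$$\phi-\phi^\circ=\Lambda^{-1/2}v/\sqrt d,\qquad M-M^\circ=\sqrt d\,(\Gamma\Lambda)\Lambda^{-1/2}.$$
Both claimed bounds follow from Lemma 9 and $\|\Lambda^{-1/2}\|\le\varepsilon^{-1/2}$. $\blacksquare$
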